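# The Cost of a Market Segment in Attribute Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the *attribute auction* problem of Blum and Hartline [5], in which an auctioneer sells identical items to bidders with public attributes. For one attribute, they compete with the best segmentation of the market at an additive loss of $O(h)$ per segment, where $h$ bounds the bids. We ask whether, with more attributes, the loss per segment can be forced to grow with the number of segments. For pricings by $m$ disjoint boxes in $\mathbb{R}^d$ and any constant ratio $\beta>1$, we show that the optimal additive loss is $\Theta(mh)$ when $d\le 3$, and $\Theta(mh\log\log m)$ for every fixed $d\ge 4$. The upper bounds improve on the $O(mh\log(mh))$ bound of Balcan et al. [3], and are attained by a random sampling auction proposed in [5]. The lower bound holds for every truthful auction, even if the boxes must contain all of the bidders. As a consequence, we determine the VC-dimension of unions of $m$ disjoint boxes, up to constant factors, in every fixed dimension.

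## 1 Introduction

In an *attribute auction*, a seller with an unlimited supply of a good faces $n$ bidders who each want one unit. Bidder $i$ has a public attribute vector $a_i\in\mathbb{R}^d$ and submits a bid $b_i\in[0,h]$. The seller would like to group similar bidders into market segments and charge each segment its own price. Both the segments and the prices must be learned from the bids. To keep the auction truthful, the price offered to a bidder may not depend on her own bid.

**Definition 1. (Attribute Auction [5])** *A deterministic attribute auction computes a price $z_i$ for each bidder $i$ from all of the attributes and the bids of the other bidders. Bidder $i$ pays $z_i$ if $z_i\le b_i$ and pays nothing otherwise. A randomized attribute auction draws a deterministic one at random.*

By a *box* we mean a product of $d$ intervals, which need not be closed or bounded.

**Definition 2. (Box Pricing)** *A box pricing is a collection of pairwise disjoint boxes, each with a price. A bidder* wins, *and pays the price of her box, if her attribute vector lies in a box whose price is at most her bid. All other bidders pay nothing.*

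Let $\mathrm{OPT}_m$ be the largest profit of a box pricing with at most $m$ boxes. In particular, $\mathrm{OPT}_1$ is the profit of the best single price. An auction has *ratio* $\beta$ and *additive loss* $A$ if its expected profit is at least $\mathrm{OPT}_m/\beta-A$ on every input.

For $d=1$, Blum and Hartline [5] obtain a constant ratio with additive loss $O(mh)$, so each segment costs the seller a constant number of sales. For $d\ge2$ they propose a random sampling auction that penalizes each box by the same flat $O(h)$, and they leave its analysis open. Balcan, Blum, Hartline, and Mansour [3] analyze such auctions for general families of segments. For boxes in fixed dimension and bids in $[1,h]$, their results give additive loss $O(mh\log(mh))$. We know of no better general bound.

It seems not to have been asked whether a flat charge is *possible* in every dimension. There is reason to expect that it is: the segments do not overlap, and each is described by a constant number of parameters. We show that it is possible with three attributes and impossible with four. With logarithms in base 2, let $\phi(0)=0$ and

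$$\phi(m)=\begin{cases}m & \text{if } d\le3,\\ m\log\log(4m)&\text{if } d\ge4.\end{cases}$$

For every $\epsilon>0$ we give an auction whose expected profit is at least

$$\max_{m\ge1}\big[\mathrm{OPT}_m-\epsilon\,\mathrm{OPT}_1-O(h\phi(m)/\epsilon)\big].$$

We also show that for every constant $\beta$, however large, every auction with ratio $\beta$ has additive loss $\Omega(h\phi(m))$. Hidden constants may depend on $d$, and in the lower bound also on $\beta$.

The upper bound remains true if both the auction and the benchmark must use boxes that tile $\mathbb{R}^d$. It therefore confirms the conjecture of [5] for $d\le3$, and confirms it with a $\log\log m$ factor in the penalty for larger $d$. In the lower bound, the boxes contain every bidder but do not fill the empty space between bidders. We do not settle the case of tilings with $d\ge4$.

The change at four dimensions comes from the theory of *separation dimension*, which studies graphs drawn in $\mathbb{R}^d$ so that disjoint edges span disjoint boxes. Scott and Wood [12] prove that such graphs have linearly many edges when $d=3$. Tomon and Zakharov [13], using a construction of Basit et al. [4], show that this fails when $d=4$. We turn the first result into a count of segmentations. The second result is not enough for our lower bound, because a box holding two bidders is worth at most $2h$. We need boxes that hold arbitrarily many bidders and can still be rearranged to fit random bids. We obtain them by embedding a switching network of arbitrary depth in $\mathbb{R}^4$.

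Section 2 reviews the connection between random sampling and the VC-dimension. Section 3 counts segmentations, and Section 4 uses the count to analyze the auction. Section 5 proves the lower bound. We close with open problems in Section 6.

## 2 Random Sampling and the VC-Dimension

A random sampling auction [10] splits the bidders into two random halves, finds a good pricing for each half, and applies it to the other half. As in [3], the analysis consists of showing that every available pricing earns about the same amount from both halves.

A family $\mathcal{A}$ of sets *shatters* a set $S$ if every subset of $S$ equals $A\cap S$ for some $A\in\mathcal{A}$. The *VC-dimension* of $\mathcal{A}$ is the largest size of a shattered set. We use the following standard bound, in which $\|X\|_4=\mathbf{E}[X^4]^{1/4}$. Suppose $\mathcal{A}$ is a family of subsets of an $N$-element set, with VC-dimension at most $V\ge1$. If the $s_i$ are independent uniform signs, then

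$$\Big\|\max_{A\in\mathcal{A}}\Big|\sum_{i\in A}s_i\Big|\Big\|_4\le C\sqrt{VN}\tag{2.1}$$

for an absolute constant $C$. The bound on the expectation follows from Dudley's chaining and covering estimates [9]. The bounded differences inequality extends it to the fourth moment (see [7, Chapters 6 and 13]).

Unions of $m$ sets from a family of constant VC-dimension have VC-dimension $O(m\log m)$ [6], and this is tight in general [8]. That bound makes no use of disjointness. The next section determines how much disjointness saves for boxes.

## 3 Counting Market Segmentations

A segment is determined by its extreme bidders in the $2d$ coordinate directions. It is cheap to say which bidders are extreme. The expensive part is to say which of them belong to the same segment, so we begin by counting the ways to pair up given points.

Consider a bipartite graph whose vertices are points of $\mathbb{R}^d$ in *general position*, meaning that no two agree in any coordinate. The box of an edge is the smallest closed box containing its endpoints. Two edges *cross* if they have no common endpoint and their boxes intersect. The following lemma is due to Scott and Wood [12], up to the value of the constant. We include a short proof.

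**Lemma 3.1.** *A crossing-free bipartite graph on $v$ points of $\mathbb{R}^3$ has at most $128v$ edges.*

*Proof.* Let the two sides be $X$ and $Y$, and suppose there are more than $128v$ edges. After reflecting some coordinates, more than $16v$ edges $(x,y)\in X\times Y$ satisfy $x<y$ in all three coordinates. Discard the other edges.

Call an edge *central* at an endpoint $u$ if its other endpoint lies, in every coordinate, strictly between the same two neighbors of $u$. By two applications of the Erdős–Szekeres theorem, any 17 points contain three that form a monotone sequence in every coordinate. So at most 16 edges at $u$ fail to be central at $u$. Hence some edge $(x,y)$ is central at both endpoints.

Let $y_1,y_2$ be neighbors of $x$ with $y$ between them, and let $x_1,x_2$ be neighbors of $y$ with $x$ between them. For each of the four pairs $(i,j)$, the edges $(x,y_i)$ and $(x_j,y)$ have no common endpoint. Fix a coordinate. In this coordinate the intervals $[x,y_i]$ and $[x_j,y]$ intersect if $y_i>y$ or if $x_j<x$. Exactly one pair $(i,j)$ satisfies neither condition. The three coordinates therefore separate at most three of the four pairs, and the remaining pair crosses. □

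Ajtai et al. [1] used the crossing lemma to count crossing-free graphs in the plane. We follow their plan in three dimensions, with a branching argument in the style of Kleitman and Winston [11]. Further dimensions are removed by repeated halving, as in the edge bounds of Alon et al. [2]. Let

$$\mu(s)=e^{4096}\,\lceil\log 2s\rceil^{2\max(d-3,\,0)}.$$

**Lemma 3.2.** *Let $X$ and $Y$ be disjoint sets of $s$ points each, with $X\cup Y$ in general position in $\mathbb{R}^d$. There are at most $\mu(s)^s$ crossing-free perfect matchings between $X$ and $Y$.*

*Proof.* First let $d=3$. This also covers $d<3$, since adding coordinates creates no crossings.

By Lemma 3.1, a bipartite graph with $v$ vertices and $r$ edges has at least $r-128v$ crossing pairs. Put $r_0=512s$, and suppose $E\subseteq X\times Y$ has $r\ge r_0$ edges and $c$ crossing pairs. Keep each vertex independently with probability $\rho=r_0/r$. Taking expectations gives

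$$\rho^4c\ge\rho^2r-256s\rho=\rho^2r/2.$$

So some edge of $E$ crosses at least $2c/r\ge(r/r_0)^2$ others.

Let $t_r=\max\{1,(r/r_0)^2\}$, $\delta_r=2t_r^{-2/3}$, and $G_r=\delta_1+\dots+\delta_r$. We claim that any set of $r$ edges has at most $e^{G_r}$ crossing-free subsets. This is clear for $r=0$. For $r\ge1$, choose an edge which, together with the edges crossing it, accounts for at least $t_r$ edges. Count separately the subsets that omit it and those that contain it. Since the $\delta_j$ are nonincreasing, induction bounds the total by

$$e^{G_r}\big(e^{-\delta_r}+e^{-\delta_rt_r}\big)\le e^{G_r}\Big(\frac1{1+\delta_r}+\frac1{1+\delta_r^2t_r^2/2}\Big)\le e^{G_r}.$$

The last step uses $\delta_r^2t_r^2/2\ge1/\delta_r$. This proves the claim. For every $r$,

$$G_r\le2r_0+2\int_{r_0}^\infty(r_0/x)^{4/3}\,dx=8r_0=4096s,$$

which finishes the case $d=3$.

For $d\ge4$ we use induction on $d$. Recursively halve the $2s$ points by hyperplanes perpendicular to the last axis. This gives a binary tree with at most $\lceil\log2s\rceil$ levels of internal nodes. Assign each edge of a matching to the lowest common ancestor of its endpoints, and record for each point the level to which its edge is assigned. There are at most $\lceil\log2s\rceil^{2s}$ possible records. A record determines which points are matched at each node.

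The boxes of the edges assigned to one node all meet that node's hyperplane. As they are disjoint, their projections onto the first $d-1$ coordinates are disjoint. We apply the bound for dimension $d-1$ at each node and multiply. Since $\mu$ is nondecreasing and the nodes have $s$ edges in total, the lemma follows. □

For fixed attributes and bids, let $\mathcal{W}_m$ be the family of winner sets of box pricings with at most $m$ boxes.

**Theorem 3.1.** *The VC-dimension of $\mathcal{W}_m$ is $O(\phi(m))$.*

*Proof.* Consider any $N\ge m$ of the bidders. A *segmentation* is the collection of nonempty subsets cut from these bidders by at most $m$ disjoint boxes. The bounding boxes of the segments are compact, are pairwise disjoint, and contain none of the $N$ bidders outside their own segments. Thus every segmentation survives a sufficiently small perturbation of the attributes, and we may count segmentations in general position.

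Choose one *anchor* bidder in each segment, and record the set of anchors. Then, for each of the $2d$ directions, record the following:

1. which anchors are not extreme in that direction within their segments;
2. the set of extreme bidders of those segments;
3. the matching between these anchors and these extreme bidders.

The record determines the bounding box of each segment, and hence the segmentation. Each matching is crossing-free because its edges lie in disjoint boxes. There are at most $(eN/m)^m$ sets of at most $m$ bidders. By Lemma 3.2, the number of segmentations is therefore at most $(eN/m)^{(2d+1)m}(2\mu(m))^{2dm}$.

The winners are determined by the segmentation and one more set of at most $m$ bidders, containing a lowest-bidding winner from each segment that has a winner. So if the $N$ bidders are shattered, then

$$\frac Nm\le(2d+2)\log\frac{eN}{m}+2d\log(2\mu(m)).$$

This implies $N=O(m\log(2\mu(m)))=O(\phi(m))$. □

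## 4 A Near-Optimal Attribute Auction

The auction we analyze is the one proposed in [5, Section 7], with its penalty adjusted when $d\ge4$. It has one parameter, $\kappa>0$.

**Definition 3.** *The Penalized Random Sampling auction,* PRS, *has three steps.*

1. *Place each bidder in $S_1$ or $S_2$ by an independent fair coin flip.*
2. *For $j=1,2$, choose a box pricing that maximizes its profit on $S_j$ minus $\kappa h\phi(m')$, where $m'$ is its number of boxes. Break ties without consulting bids outside $S_j$.*
3. *Apply the pricing chosen for $S_1$ to $S_2$, and the pricing chosen for $S_2$ to $S_1$.*

No bidder affects her own price, so PRS is truthful. Let $s_i=1$ for $i\in S_1$ and $s_i=-1$ for $i\in S_2$. Given a pricing $g$, write $g_i$ for the payment of bidder $i$ and $g(S)$ for the profit from a set $S$. Define

$$D_m=\sup_g|g(S_1)-g(S_2)|,$$

where $g$ ranges over box pricings with at most $m$ boxes.

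We avoid any dependence on the range of prices by slicing the payments at each threshold $t$. Only bidders who bid above $t$ contribute to that slice, and there are at most $\mathrm{OPT}_1/t$ of them.

**Lemma 4.1.** *There is a constant $K\ge1$, depending only on $d$, such that $\|D_m\|_4\le K\sqrt{h\phi(m)\,\mathrm{OPT}_1}$ for all $m$.*

*Proof.* For a pricing $g$ and $t>0$, let $A_t=\{i:g_i>t\}$. This is the winner set after deleting the boxes priced at $t$ or less, so $A_t\in\mathcal{W}_m$. It is also contained in $P_t=\{i:b_i>t\}$. Hence

$$|g(S_1)-g(S_2)|=\Big|\int_0^h\sum_{i\in A_t}s_i\,dt\Big|\le\int_0^h\max_{A\in\mathcal{W}_m,\ A\subseteq P_t}\Big|\sum_{i\in A}s_i\Big|\,dt.$$

The right side does not depend on $g$. Let $V=O(\phi(m))$ be the bound from Theorem 3.1. Minkowski's inequality, (2.1), and $|P_t|\le\mathrm{OPT}_1/t$ give

$$\|D_m\|_4\le\int_0^hC\sqrt{V\,\mathrm{OPT}_1/t}\;dt=2C\sqrt{Vh\,\mathrm{OPT}_1}.\qquad\square$$

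**Theorem 4.1.** *For every $\epsilon>0$ there is a choice of $\kappa=O(1/\epsilon)$ such that, on every input and for all $m\ge1$, the expected profit of* PRS *is at least*

$$\mathrm{OPT}_m-\epsilon\,\mathrm{OPT}_1-2\kappa h\phi(m).$$

*Proof.* Write $F=\mathrm{OPT}_1$. We may assume $F>0$. Let

$$Z=\sup_{m'\ge0}\big[D_{m'}-\kappa h\phi(m')\big].$$

Let $g^*$ attain $\mathrm{OPT}_m$, and let $g$ be the pricing chosen for $S_1$, with $m'$ boxes. Then

$$g(S_2)\ge g(S_1)-\kappa h\phi(m')-Z\ge g^*(S_1)-\kappa h\phi(m)-Z.$$

Adding the same inequality for the other half shows that PRS earns at least $\mathrm{OPT}_m-2\kappa h\phi(m)-2Z$. It remains to bound $\mathbf{E}[Z]$.

The function $\phi$ is increasing and satisfies $2\phi(m')\le\phi(2m')\le4\phi(m')$. Rounding $m'$ up to a power of two gives

$$Z\le\sum_{M=1,2,4,\dots}\max\{0,\ D_M-\kappa h\phi(M)/4\}.$$

Put $x_M=\kappa^2h\phi(M)/F$. Lemma 4.1 says that $\|D_M\|_4\le K(F/\kappa)\sqrt{x_M}$, and the amount subtracted from $D_M$ is $(F/\kappa)x_M/4$. For $D\ge0$ and $a>0$ we have $\max\{0,D-a\}\le\min\{D,D^4/a^3\}$. Therefore

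$$\mathbf{E}[Z]\le\frac F\kappa\sum_M\min\Big\{K\sqrt{x_M},\ \frac{64K^4}{x_M}\Big\}.$$

The numbers $x_M$ at least double from one term to the next. So the terms with $x_M\le1$ sum to at most $4K$, and the remaining terms sum to at most $128K^4$. Taking $\kappa=264K^4/\epsilon$ gives $2\mathbf{E}[Z]\le\epsilon F$. □

Since $\mathrm{OPT}_1\le\mathrm{OPT}_m$, the choice $\epsilon=1-1/\beta$ gives any ratio $\beta>1$ with additive loss $O(h\phi(m))$.

### 4.1 Tilings and an unknown range.

The proof uses only that the chosen pricing scores at least as well as $g^*$ on its own half. It therefore applies unchanged when both PRS and the benchmark are restricted to tilings of $\mathbb{R}^d$ by boxes.

The auction also need not know $h$. Using one common partition $S_1,S_2$, compute each bidder's price with the highest of the *other* bids in place of $h$. This is truthful. All but at most one bidder receive the price they would receive if $h$ were set to the highest bid, so the additive loss increases by at most $h$.

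## 5 A Lower Bound with Four Attributes

We use independent bids from an equal-revenue distribution, on which no truthful auction can do better than a fixed price. The task is to place the bidders so that, once the bids are known, a small number of disjoint boxes can charge most of them their full values.

Think of a box as a wire that carries one price through a network of switches. There is one bidder at each switch. After seeing her bid, we set the switch so that a wire carrying that price passes through her. A network with $m$ wires and depth $k$ then serves $\Omega(mk)$ bidders. The difficulty is to keep the boxes disjoint for every setting of the switches, without using more dimensions as the depth grows.

Fix an integer $L\ge2$.

**Definition 4.** *The network $H_k$ is a graph with layers $0,\dots,k$. The network $H_0$ is a single vertex. Given $H_k$, with last layer $U$, construct $H_{k+1}$ as follows.*

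1. *Let $\Sigma=U\times[L]$. The new last layer consists of the words $z\in\Sigma^L$.*
2. *A* line *in direction $t\in[L]$ is a set of words obtained by fixing every letter except the $t$th. For each line $\ell$, take a separate copy $H^\ell$ of $H_k$. These copies form layers $0,\dots,k$.*
3. *If $z$ lies on a line $\ell$ in direction $t$ and $z_t=(u,a)$, join $z$ to the vertex $u$ of $H^\ell$.*

*A* route *is a path containing one vertex from each layer.*

If each layer of $H_k$ has $w_k$ vertices, then there are $L(Lw_k)^{L-1}$ lines. Every layer of $H_{k+1}$ therefore has $w_{k+1}=(Lw_k)^L$ vertices. Starting from $w_0=1$, we obtain

$$w_k=L^{L+L^2+\dots+L^k}\le L^{L^{k+1}}.\tag{5.1}$$

For $k=1$, the next lemma is essentially the construction of [4, 13]. We take from those papers the digit-reversal arrangement and the representation of planar rectangles as points of $\mathbb{R}^4$. The new ingredient is a recursion that reuses the same four coordinates at every layer.

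**Lemma 5.1.** *The vertices of $H_k$ can be placed in $\mathbb{R}^4$ so that any two vertex-disjoint routes have disjoint bounding boxes.*

*Proof.* We assign to each vertex $v$ a closed axis-parallel rectangle $R(v)\subseteq[0,1]^2$ of positive area, with two properties:

(a) Along every edge, the rectangle in the later layer is contained in the rectangle in the earlier layer.

(b) If vertex-disjoint routes run from $v$ to $z$ and from $v'$ to $z'$, then $R(z)\cap R(v')=\emptyset$ or $R(z')\cap R(v)=\emptyset$.

This suffices. Place a vertex with rectangle $[x_1,x_2]\times[y_1,y_2]$ at $(-x_1,x_2,-y_1,y_2)$, so that containment becomes the coordinatewise order. By (a), the bounding box of a route from $v$ to $z$ has lower corner at $z$ and upper corner at $v$. If two such boxes intersect, then $R(z)\subseteq R(v')$ and $R(z')\subseteq R(v)$, contrary to (b).

For $H_0$, use the unit square. Now suppose rectangles have been chosen for $H_k$. For each letter $\sigma=(u,a)\in\Sigma$, choose a closed rectangle $I_\sigma\times J_\sigma\subseteq R(u)$ of positive area. Make these choices so that the intervals $I_\sigma$ are pairwise disjoint and the intervals $J_\sigma$ are pairwise disjoint. Small rectangles around interior points with distinct coordinates will do.

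Let $f_\sigma$ and $g_\sigma$ be the increasing affine maps from $[0,1]$ onto $I_\sigma$ and $J_\sigma$. For a word $z$, set

$$R(z)=(f_{z_1}\circ\dots\circ f_{z_L})([0,1])\ \times\ (g_{z_L}\circ\dots\circ g_{z_1})([0,1]).$$

For the line $\ell$ through $z$ in direction $t$, obtain the rectangles of $H^\ell$ from those of $H_k$ by applying

$$T_\ell=(f_{z_1}\circ\dots\circ f_{z_{t-1}})\times(g_{z_L}\circ\dots\circ g_{z_{t+1}}).$$

This map depends only on $\ell$. If $z_t=(u,a)$, then $R(z)\subseteq T_\ell(I_{z_t}\times J_{z_t})\subseteq T_\ell(R(u))$, which proves (a).

Next, suppose a word $z'$ is not on $\ell$. It differs from $z$ in some position other than $t$. If there is a difference before position $t$, the first such difference separates the horizontal projections of $R(z')$ and $T_\ell([0,1]^2)$. Otherwise, the last difference comes after position $t$ and separates their vertical projections. In either case, $R(z')$ misses every rectangle of $H^\ell$.

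To prove (b), take vertex-disjoint routes that pass through $H^\ell$ and $H^{\ell'}$ and end at $z\in\ell$ and $z'\in\ell'$. If $\ell=\ell'$, then (b) follows from the induction hypothesis, since extending a route only shrinks its last rectangle. If $\ell\ne\ell'$, the two lines share at most one word. As $z\ne z'$, either $z'\notin\ell$ or $z\notin\ell'$, and the preceding paragraph gives (b). □

We now describe the switches. For $(u_1,\dots,u_L)\in U^L$, consider the $L^L$ words of the form $((u_1,a_1),\dots,(u_L,a_L))$ together with their neighbors. They form an $L$-regular bipartite graph, which we call a *switch*. The switches partition the last two layers of $H_{k+1}$.

In each switch, place one bidder at the word with $a_1=\dots=a_L=1$. Also keep the bidders already placed in the copies $H^\ell$; the network $H_0$ has none. Then $H_k$ has

$$n_k=kw_kL^{-L}$$

bidders. Their attributes are their positions in Lemma 5.1.

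**Lemma 5.2.** *Give the bidders of $H_k$ independent colors from a distribution $q$ on $[L]$. Independently, give the vertices of layer 0 independent uniform colors, and let each route inherit the color of its first vertex. There is a rule for partitioning $H_k$ into $w_k$ routes such that, for each color $p$, the expected number of bidders of color $p$ on routes of color $p$ is*

$$\big(1-(1-1/L)^L\big)\,q(p)\,n_k.$$

*Proof.* The case $k=0$ is trivial. To partition $H_{k+1}$, first apply the rule for $H_k$ separately in each copy $H^\ell$. Then extend the routes by choosing a perfect matching in each switch. If the bidder in a switch has a neighbor at which a route of her color ends, choose a perfect matching that joins her to such a neighbor. This is possible because every edge of a regular bipartite graph lies in a perfect matching. If she has no such neighbor, choose any perfect matching.

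Let $\pi_u(p)$ be the probability that the route of $H_k$ ending at $u\in U$ has color $p$. The routes match layer 0 bijectively with $U$, so the average of $\pi_u(p)$ over $u$ is $1/L$.

Consider the bidder in the switch $(u_1,\dots,u_L)$. Her neighbors lie in $L$ different copies of $H_k$. The colors of their routes are thus independent of one another and of her own color. Given that her color is $p$, she fails to join a route of that color with probability $\prod_t(1-\pi_{u_t}(p))$. The average of this product over $U^L$ is $(1-1/L)^L$. This gives the required count in the last layer, and induction gives it in the earlier layers. □

**Theorem 5.1.** *For every $d$ and $\beta\ge1$ there is a constant $c>0$ with the following property. For all $m\ge1$ and $h>0$, there are attributes in $\mathbb{R}^d$ on which every attribute auction has expected profit at most*

$$\mathrm{OPT}_m/\beta-c\,h\phi(m)$$

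*for some bids in $[0,h]$. This remains true if the boxes defining $\mathrm{OPT}_m$ must contain every bidder.*

*Proof.* Let $L=\lceil8\beta\rceil$. By scaling, we may assume $h=2^{L-1}$. Draw the bids independently from $\{1,2,\dots,2^{L-1}\}$ with $\Pr[b_i\ge2^j]=2^{-j}$. Then $\mathbf{E}[b_i]=(L+1)/2\ge4\beta$. Any price chosen independently of $b_i$ earns at most 1 in expectation, so an auction with $n$ bidders has expected profit at most $n$.

We give two placements of bidders for which $\mathbf{E}[\mathrm{OPT}_m]\ge2\beta n$. For either one, some bid vector makes the auction fall short of $\mathrm{OPT}_m/\beta$ by at least $n$.

The first placement has $n=m$ bidders at distinct points, each in her own box. Since $h$ depends only on $\beta$, this proves the theorem for $d\le3$.

For $d\ge4$, let $k$ be the largest integer with $w_k\le m$. Take $\lfloor m/w_k\rfloor$ widely separated copies of $H_k$, embedded by Lemma 5.1, and set any further coordinates to zero. This placement has $n\ge kmL^{-L}/2$ bidders. Identify the $L$ colors with the $L$ possible bids and apply Lemma 5.2 in each copy. Price the bounding box of each route at the color of the route.

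There are at most $m$ boxes, they are pairwise disjoint, and they contain every bidder. A bidder on a route of her own color pays her bid. Since $(1-1/L)^L\le1/2$, the expected profit of this pricing is at least $n\,\mathbf{E}[b_i]/2\ge2\beta n$.

The larger of the two placements has $n=\Omega(m(k+1))$. By (5.1) and $w_{k+1}>m$, we have $k+1=\Omega(\log\log(4m))$. □

Theorems 4.1 and 5.1 together show that the optimal additive loss is $\Theta(h\phi(m))$ for every constant $\beta>1$. The same arguments give a statement that does not mention auctions.

**Corollary 5.1.** *The family of unions of at most $m$ disjoint boxes in $\mathbb{R}^d$ has VC-dimension $\Theta(m)$ for $d\le3$, and $\Theta(m\log\log m)$ for every fixed $d\ge4$.*

*Proof.* The upper bound is Theorem 3.1 with all bids equal. Any $m$ distinct points are shattered, which gives a lower bound of $m$.

For $d\ge4$, use the second placement above with $L=2$, and color its $n$ bidders with independent uniform signs $s_i$. Let $A$ be the set of bidders in the boxes of routes colored $+1$. By Lemma 5.2,

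$$\mathbf{E}\Big[\sum_{i\in A}s_i\Big]=\frac{3n}8-\frac n8=\frac n4.$$

By (2.1), the VC-dimension is at least $n/(16C^2)$. As before, $\max\{m,n\}=\Omega(\phi(m))$. □

## 6 Conclusions and Open Problems

With up to three attributes, a market segment costs a truthful seller a constant number of sales. With four or more, the freedom to rearrange disjoint segments raises this cost to $\Theta(\log\log m)$ sales. In both cases the penalized random sampling auction is optimal up to constant factors. Three questions remain.

1. What is the optimal additive loss when $d\ge4$ and the boxes must tile all of $\mathbb{R}^d$? It lies between $\Omega(mh)$ and $O(mh\log\log m)$. We do not know whether the boxes of Section 5 can be completed to a tiling cheaply enough to improve the lower bound.

2. Can the guarantee of Theorem 4.1 be achieved in polynomial time for $d\ge3$? Step 2 of PRS asks for an optimal packing of boxes, and we give no efficient implementation of it.

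3. How does the cost of a segment depend on $d$ and $\beta$? Our lower bound uses only four of the attributes, and its constant decreases rapidly with $\beta$.
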